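# The Skipping Sampler beyond the random walk: comparison with other line samplers on arbitrary conditioning sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Skipping Sampler of Moriarty, Vogrinc and Zocca targets the restriction of a density ρ on ℝ^d to a measurable set C. It is known to be at least as efficient as the Random Walk Metropolis algorithm from which it is built. We compare it with all reversible kernels whose directional and transition densities obey two upper bounds. Throughout, the proposal satisfies a renewal condition that covers the Gaussian case.

For strongly log-concave ρ and no halting, the sampler dominates all these kernels up to an explicit factor that does not depend on C. With exponential jumps the factor is also free of the dimension. A weighted form of the comparison holds for every halting regime and, for the sliced variant of the sampler, for every target.

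We also obtain limit theorems for arbitrary C with no hypothesis on the random walk. The Strong Law holds for every target if the halting index is unbounded. For log-concave ρ and no halting, the Central Limit Theorem holds whenever f²(1+|x|)^{d−1} is integrable under the target, and for d ≥ 2 this exponent is sharp. For strongly log-concave ρ with bounded Hessian of log ρ, and no halting, we characterise the sets C on which there is a spectral gap.

**Keywords:** Markov Chain Monte Carlo; Skipping Sampler; Peskun ordering; Central Limit Theorem; spectral gap.

**MSC-class:** 65C05, 60J05 (primary); 60F05, 60K05, 65C40 (secondary).

## 1 Introduction

This article studies the Skipping Sampler [14, 15], which is designed for densities

$$\pi=\frac{\rho\,1_C}{\rho(C)},\tag{1}$$

where ρ is a density on ℝ^d and C is a Borel set with ρ(C) > 0. When a Random Walk Metropolis (RWM) proposal misses C, the sampler adds further jumps in the same direction until it enters C or is halted.

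The main comparison theorem of [14] (Theorem 3.3 there) says that skipping does no harm. The Dirichlet form and spectral gap are at least those of the underlying RWM, and asymptotic variances are no larger. The Strong Law of Large Numbers (SLLN) and the Central Limit Theorem (CLT) are likewise inherited from the RWM. On the disconnected sets for which skipping is intended, however, there may be nothing to inherit. Section 4.3 gives a conditioned Gaussian target for which no symmetric RWM has a spectral gap, although the Skipping Sampler without halting has one.

Our main result, Theorem 3.2, replaces the single RWM by a class of reversible kernels. They may be designed with full knowledge of C, subject to bounds on how sharply they concentrate their direction and their landing point. The class contains isotropic Gaussian and Student RWM of every step size, and the Skipping Sampler itself. Under a renewal condition on the proposal, and conditions on ρ that hold in the strongly log-concave case, the sampler without halting is optimal in this class up to a factor independent of C.

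The same method gives a CLT for log-concave ρ under a sharp moment condition (Theorem 3.3). For smooth, strongly log-concave ρ it also gives a necessary and sufficient condition for a spectral gap without halting (Theorem 3.4). None of these results assumes any regularity of C.

### 1.1 Background and related work

The closest work is [14] and its journal version [15]. The latter observes that skipping can restore irreducibility in a one-dimensional example, but its general theorems keep the hypotheses on the RWM. Park and Atchadé [16] study sequential proposals that share one acceptance variable, as the sliced sampler below does. They obtain Peskun domination of the first-stage algorithm. The sliced weight γ in Section 5.1 appears in their proof of detailed balance.

Rudolf and Ullrich [19] order hit-and-run, slice samplers and lazy RWM. Reverse comparisons between hybrid and ideal slice sampling are proved in [10, 17], in terms of the mixing of the kernels used on the slices. Here we assume nothing about such mixing. Absolute convergence rates are known under convexity or isoperimetric assumptions; see [1, 9, 20]. Our comparison is relative, and applies to sets with neither property.

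We use several classical ideas. Theorem 3.2 rests on comparison by paths [3], with weights of the kind used for discrete Hardy inequalities [13], and on a decomposition over levels as in [17]. Our paths run through the random points of a renewal process, whose Markov property controls the congestion uniformly in C. The obstruction to a CLT caused by long holding times goes back to Roberts [18]. Theorem 3.4 is analogous to the acceptance criterion of Jarner and Hansen [7] for RWM on super-exponential densities. Its proof uses their drift function π^{−1/2}, together with the passage from drift to a Poincaré inequality in [2].

Section 2 fixes the notation, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5.

## 2 The Skipping Sampler

Densities are finite Borel functions. Following [15], we take C = {π > 0} and run all chains on C. We write |A| for Lebesgue measure, on ℝ^d or on a line, and dφ for surface measure on S^{d−1} (counting measure if d = 1). The letters c, c′ denote positive constants that may change from line to line.

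### 2.1 Directional, jump and renewal densities

Let q be a symmetric probability density on ℝ^d. Its directional, jump and renewal densities are

$$\nu(\varphi)=\int_0^\infty q(r\varphi)r^{d-1}dr,\qquad g_\varphi(r)=\frac{q(r\varphi)r^{d-1}}{\nu(\varphi)},\qquad u_\varphi=\sum_{k\ge1}g_\varphi^{*k}.$$

The following assumption is in force throughout.

**Assumption 2.1.** The density ν is bounded above and away from zero. There are constants 0 < u₋ ≤ u₊ < ∞ and r₀ ≥ 0 such that, for all φ,

$$u_\varphi(r)\le u_+\quad(r>0),\qquad u_\varphi(r)\ge u_-\quad(r>r_0),$$

and q is bounded away from zero on {0 < |z| ≤ r₀}. We put κ = 1 + u₊r₀ + u₊/u₋.

The assumption holds for nondegenerate centred Gaussians and for the uniform density on a centred open ball. In these cases the g_φ are rescalings of one directly Riemann integrable density, by factors in a compact subset of (0,∞). Its renewal density is bounded and has a positive limit, by the key renewal theorem [5, Ch. XI]. It is also positive and lower semicontinuous on (0,∞).

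The *exponential proposal with mean h* has constant ν and g_φ(r) = h⁻¹e^{−r/h}. For it, u_φ ≡ 1/h and κ = 2.

### 2.2 Halting regime

A halting regime 𝒦 is a family of random indices K_φ ∈ {1,2,…,∞} such that w_k(φ) = ℙ(K_φ ≥ k) is measurable and even in φ. It is *unbounded* if w_k(φ) > 0 for all k and φ. Define

$$G_{\mathcal K}(r\varphi)=r^{1-d}\nu(\varphi)\sum_{k\ge1}w_k(\varphi)g_\varphi^{*k}(r),\qquad G(r\varphi)=r^{1-d}\nu(\varphi)u_\varphi(r),\qquad s_{\mathcal K}=\frac{G_{\mathcal K}}{G}.$$

The factor s_𝒦 ≤ 1 measures the loss due to halting, and equals 1 when K ≡ ∞. Assumption 2.1 gives

$$c(1+|z|)^{1-d}\le G(z)\le c'|z|^{1-d}.\tag{2}$$

### 2.3 Skipping chain and transition kernels

From x ∈ C, draw Φ ∼ ν. Given Φ, draw independently K ∼ K_Φ, jumps R_i ∼ g_Φ, and U uniform on (0,1). The skipping chain is Z_k = x + (R₁+…+R_k)Φ, for k ≥ 1. Its expected number of visits to a set A is ∫_A G(y−x)dy.

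- The **Skipping Sampler** finds the first k ≤ K with Z_k ∈ C, and moves to Z_k if π(Z_k) > Uπ(x).
- The **sliced sampler** moves to the first Z_k with k ≤ K and π(Z_k) > Uπ(x). This is the Hybrid Slice Sampler with skipping from [14, Section 4.3].

In all other cases, including when no such finite k exists, the chain stays at x. Under the finite skipping condition of [14], for instance if sup_φ 𝔼K_φ < ∞, the first kernel is that of Algorithm 1 there.

If ρ is quasi-concave, the two kernels coincide. Indeed, once ρ(Z_k) ≤ Uρ(x), no later point can be accepted. The search may be abandoned at that moment, so for log-concave ρ the regime K ≡ ∞ can be simulated exactly in finite time for every C.

### 2.4 Layers and valleys

A *layer* of ρ is a set {s < ρ ≤ 2s} with s > 0. The *layer width* L ∈ (0,∞] of ρ is the supremum of |ℓ ∩ A| over lines ℓ and layers A. Its local counterpart for the target is

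$$N(\ell,t)=1+u_+\sup_{s\ge t}\big|\ell\cap\{s<\pi\le2s\}\big|,\qquad t>0 .$$

By Fatou's lemma the supremum may be restricted to rational s > t, so N is measurable. It is non-increasing in t, and finite on every line along which π is integrable. For every C we have N ≤ 1 + u₊L.

The *valley depth* of ρ is the least b ∈ [1,∞] such that

$$\min\{\rho(x),\rho(y)\}\le b\,\rho(z)\quad\text{whenever } z\in[x,y].$$

It equals 1 for quasi-concave densities, and is finite for densities within constant factors of these.

**Assumption 2.2.** Either P is the Skipping Sampler and ρ has finite valley depth b, or P is the sliced sampler, ρ is arbitrary, and we set b = 1.

## 3 Main results

We first remove the irreducibility hypothesis on the RWM from [14, Theorem 3.2].

**Theorem 3.1 (SLLN).** *Let π be any target and let the halting regime be unbounded. Then both samplers are π-irreducible and Harris recurrent on C. For every real-valued π-integrable f and every starting point in C, we have n⁻¹∑_{i≤n} f(X_i) → π(f) almost surely.*

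For a π-reversible kernel Q, let ℰ_Q(f) = ⟨f,(I−Q)f⟩ be its Dirichlet form on L²(π). Its spectral gap is λ_Q = inf ℰ_Q(f)/Var_π(f), over nonconstant f. Let σ²_Q(f) ∈ [0,∞] be the asymptotic variance in stationarity, and put f̄ = f − π(f). The spectral theorem gives

$$\sigma_Q^2(f)+\operatorname{Var}_\pi(f)=2\sup_{v\in L^2(\pi)}\{2\langle\bar f,v\rangle-\mathcal E_Q(v)\}.\tag{3}$$

For M > 0, let 𝓜(M) be the class of Markov kernels on C of the form

$$Q(x,dy)=p(x,y)\,dy+(1-a_Q(x))\,\delta_x(dy),\qquad \pi(x)p(x,y)=\pi(y)p(y,x),$$

such that, for all x ∈ C, y ≠ x and φ,

$$p(x,y)\le M\,G(y-x),\qquad \int_0^\infty p(x,x+r\varphi)\,r^{d-1}dr\le M\,\nu(\varphi).\tag{4}$$

Any Metropolis–Hastings kernel whose proposal satisfies (4) belongs to 𝓜(M). By (2), every RWM with a bounded, radially non-increasing proposal belongs to some 𝓜(M). For the exponential proposal, 𝓜(1) contains every reversible sampler that picks a uniform direction and then either stays put or travels a distance with density at most 1/h. The rule for choosing that distance may depend on the state, the direction and C.

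Write m(x,y) = min{π(x),π(y)}, and let ℓ_{xy} be the line through x and y.

**Theorem 3.2 (Comparison with line samplers).** *Let Assumption 2.2 hold and let Q ∈ 𝓜(M). For every halting regime and every f ∈ L²(π), the following statements hold.*

*i) We have*

$$\frac12\iint_{C\times C}\frac{s_{\mathcal K}(y-x)\,(f(x)-f(y))^2}{N\big(\ell_{xy},\,m(x,y)/(2b)\big)^2}\,\pi(x)p(x,y)\,dx\,dy\ \le\ 110\,b\kappa M\,\mathcal E_P(f).$$

*ii) Suppose that L < ∞ and that s_𝒦(y−x) ≥ s₀ > 0 whenever p(x,y) > 0. Put Γ = 110 bκM(1+u₊L)²/s₀. Then*

$$\mathcal E_Q(f)\le\Gamma\,\mathcal E_P(f),\qquad \lambda_P\ge\frac{\lambda_Q}{\Gamma},\qquad \sigma_P^2(f)+\operatorname{Var}_\pi(f)\le\Gamma\big(\sigma_Q^2(f)+\operatorname{Var}_\pi(f)\big).$$

*iii) If L < ∞ and K ≡ ∞, then for every C,*

$$\mathcal E_P(f)\ \le\ \sup_{Q\in\mathcal M(1)}\mathcal E_Q(f)\ \le\ 110\,b\kappa(1+u_+L)^2\,\mathcal E_P(f).$$

In the setting of (iii), P has a spectral gap if and only if some kernel in some 𝓜(M) has one. The same equivalence holds for finiteness of the asymptotic variance of a given f.

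Part (ii) also covers bounded halting indices. For the exponential proposal and K ≡ k, s_𝒦(z) is the probability that a Poisson variable with mean |z|/h is less than k. By Markov's inequality, s₀ = 1/2 works for every Q whose moves have length at most kh/2.

For the next result, put w(t) = inf_φ ℙ(K_φ ≥ t). Call C *thin* if |C ∩ {|y| > r}| = O(r^{−d²}) as r → ∞.

**Theorem 3.3 (CLT on arbitrary sets).** *Let ρ lie between two positive multiples of a log-concave density. Let P be either sampler, and suppose that w(t) > 0 for all t. There are constants c₀, c₁, depending on ρ, C and q, such that the following hold with*

$$W(x)=\frac{(1+|x|)^{d-1}}{w(c_0(1+|x|))}.$$

*i) For every f ∈ L²(π), inf_{a∈ℝ} π((f−a)²/W) ≤ c₁ℰ_P(f).*

*ii) If f ∈ L²(π) and π(f̄²W) < ∞, then σ²_P(f) ≤ 2c₁π(f̄²W). Moreover, from every starting point in C,*

$$n^{-1/2}\sum_{i=1}^n\bar f(X_i)\Rightarrow\mathcal N(0,\sigma_P^2(f)).$$

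*iii) If K ≡ ∞ and C is thin, then for f ∈ L²(π),*

$$\sigma_P^2(f)<\infty\iff\int f^2(1+|x|)^{d-1}d\pi<\infty .$$

*On such a set, an RWM with a bounded, radially non-increasing proposal can have finite asymptotic variance only if ∫f²(1+|x|)^d dπ < ∞.*

Take ρ Gaussian and C thin with positive measure outside every ball. Part (iii) then shows that, for d ≥ 2, the exponent d−1 cannot be lowered. For d = 1 and K ≡ ∞, part (i) gives a spectral gap for every C.

The choice ℙ(K ≥ k) = k^{−1−ε} has finite mean and gives W ≍ (1+|x|)^{d+ε}. For ρ as in the theorem, Hölder's inequality then yields the CLT for every C and every f ∈ L^{2+δ}(π), δ > 0, under the finite skipping condition of [14].

Finally, the following quantity measures how much of the higher part of the target can be reached along rays from x ∈ C:

$$\omega(x)=\int_{S^{d-1}}\min\Big\{1,\ \big|\{r>0:\pi(x+r\varphi)\ge\pi(x)\}\big|\Big\}\,d\varphi .$$

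**Theorem 3.4 (Spectral gap).** *Let ρ = e^{−V}, where V is twice continuously differentiable and α₁I ≤ ∇²V ≤ α₂I with α₁ > 0. Let K ≡ ∞. The Skipping Sampler has a positive spectral gap if and only if there are δ, r₁ > 0 such that ω(x) ≥ δ for almost every x ∈ C with |x| > r₁.*

## 4 Examples and discussion

In the three examples we take K ≡ ∞.

### 4.1 Example 1: Strongly log-concave densities and mixtures

Suppose that −log ρ is α-strongly convex. Along a line, on either side of its minimum, it changes by at least αl²/2 over a length l. Hence L ≤ 2√(2 log 2/α). For the exponential proposal with h = α^{−1/2}, Theorem 3.2 gives

$$\mathcal E_Q\le2500\,M\,\mathcal E_P\qquad\text{for all }Q\in\mathcal M(M).$$

This holds in every dimension and for every C, however small ρ(C) is.

Now let ρ = ∑_{i≤n} β_iρ_i be a mixture of n such densities. The layer {s < ρ ≤ 2s} is covered by the sets {s/n < β_iρ_i ≤ 2s}, so L ≤ 2n√(2 log(2n)/α). The constant for the sliced sampler is therefore bounded independently of the mixture weights and of the distances between the modes.

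### 4.2 Example 2: Sharpness of the constant

Let d = 1, let ρ be any quasi-concave density, and use the exponential proposal. Let Γ\* be the least constant such that ℰ_Q ≤ Γ\*ℰ_P for all C and all Q ∈ 𝓜(4). Then

$$\max\{1,\ L^2/(24h^2)\}\le\Gamma^*\le880\,(1+L/h)^2 .$$

In this setting, finite layer width is thus necessary as well as sufficient, and the constant has the right order for each ρ.

The upper bound and the bound Γ\* ≥ 1 follow from Theorem 3.2. For the remaining bound we may assume L > h. Let C be a layer of length l ≥ h, so that 1/(2l) ≤ π ≤ 2/l on C. Since G = 1/(2h), independent sampling from π is a kernel Q ∈ 𝓜(4).

For f(x) = |C ∩ (−∞,x]| we have ℰ_Q(f) = Var_π(f) ≥ l²/24. The skipping chain is a Poisson process on a ray. Hence the length of C passed before its first entry exceeds t with probability at most e^{−t/h}, and ℰ_P(f) ≤ h². Letting l → L proves the claim.

### 4.3 Example 3: Gaussian density on concentric shells

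Let ρ be the standard Gaussian density and

$$C=\bigcup_{n\ge1}\{2^n\le|x|\le2^n+1\}.$$

Let x lie in shell n ≥ 2. Every ray from x that meets {|y| < 2^{n−1}} spends length at least 1 in shell n−1, where π ≥ π(x). These directions form a cap whose half-angle has sine at least 2/5. By Theorem 3.4, the Skipping Sampler has a spectral gap.

Now let Q be any symmetric RWM, with increment Y. Put A_n = C ∩ {|x| ≥ 2ⁿ} and ε_n = ℙ(|Y| ≥ 2^{n−1}−1). Then ℰ_Q(1_{A_n}) ≤ ε_nπ(A_n) and ε_n → 0, so λ_Q = 0.

If Y ∼ 𝒩(0,τ²I) with τ < 1/2, even the bounded function f = 1_{A₂} has infinite asymptotic variance. Indeed, using multiples of 1_{A_n} in (3) gives

$$\sigma_Q^2(f)+\operatorname{Var}_\pi(f)\ge2(1-\pi(A_2))^2\,\pi(A_n)/\varepsilon_n .$$

The right side tends to infinity, since log π(A_n) ∼ −4ⁿ/2 and log ε_n ∼ −4ⁿ/(8τ²). With the same proposal, the Skipping Sampler satisfies the CLT for all of L²(π).

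### 4.4 Cost and limitations

As in [14], our comparisons are per transition. For standard Gaussian ρ and the exponential proposal, the search in Section 2.3 may be abandoned beyond the distance 2(x·Φ)⁻ + √(2 log(1/U)). A transition from x therefore examines at most 1 + (|x|/√d + √2)/h points on average, whatever C is.

Some restriction such as (4) is unavoidable. Independent sampling has gap 1, whereas the thin sets described after Theorem 3.3 give λ_P = 0 when d ≥ 2. Exact hit-and-run need not satisfy (4) on sets with short chords, and we claim no uniform comparison with it.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We begin with a representation of both kernels. For a path z = (z₀,…,z_k), put

$$m(z)=m(z_0,z_k),\qquad m'(z)=\max_{0<i<k}\pi(z_i),\qquad \Delta f(z)=f(z_k)-f(z_0),$$

with m′ = 0 if k = 1. For t > 0, call z a *t-step* if m′(z) ≤ t < m(z). For the Skipping Sampler, require in addition that m′(z) = 0. Let χ_t(z) be the indicator that z is a t-step, and put

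$$\gamma(z)=\int_0^\infty\chi_t(z)\,dt=\begin{cases}(m(z)-m'(z))^+&\text{(sliced sampler)},\\ m(z)\,1\{m'(z)=0\}&\text{(Skipping Sampler)}.\end{cases}$$

Since m − √(mm′) ≤ m − m′ when m′ ≤ m, in both cases

$$m(z)^{1/2}\int_0^\infty\chi_t(z)\,t^{-1/2}dt\le2\gamma(z).\tag{5}$$

Give the oriented lines ℓ = y + ℝφ, with y ⊥ φ, the measure dℓ = ν(φ)dφ dy. Identify each line with ℝ by arclength. On increasing paths in that line, define

$$\mu_k(dz)=dz_0\prod_{i=1}^k g_\varphi(z_i-z_{i-1})\,dz_i .$$

Polar coordinates and Tonelli's theorem give, for measurable F ≥ 0,

$$\iint F(x,y)\,G_{\mathcal K}(y-x)\,dx\,dy=\int d\ell\sum_{k\ge1}w_k\int F(z_0,z_k)\,\mu_k(dz).\tag{6}$$

Translation invariance of Lebesgue measure gives the following *splitting property*. Under μ_{i+n+j}, the block (z_i,…,z_{i+n}) has marginal μ_n. Given this block, the remaining points form two independent random walks with jump density g_φ. One makes i steps to the left from z_i, and the other makes j steps to the right from z_{i+n}.

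**Lemma 5.1.** *Either sampler P belongs to 𝓜(1). Its density satisfies π(x)p_P(x,y) ≤ m(x,y)G(y−x), and*

$$\mathcal E_P(f)=\frac12\int d\ell\sum_{k\ge1}w_k\int\gamma(z)\,\Delta f(z)^2\,\mu_k(dz).\tag{7}$$

*Proof.* Given the skipping chain from Z₀ = x, the probability of moving to Z_k is w_k(Φ)γ(Z₀,…,Z_k)/π(x). Hence π(x)p_P(x,x+rφ) equals

$$r^{1-d}\nu(\varphi)\sum_{k\ge1} w_k(\varphi)\int_{0=t_0<\dots<t_k=r}\gamma\big((x+t_i\varphi)_{i\le k}\big)\prod_{i=1}^k g_\varphi(t_i-t_{i-1})\,dt_1\cdots dt_{k-1}.$$

Reversing the path shows that this is symmetric in the two endpoints. The inequality γ ≤ m gives the density bound, and with it the first condition in (4). The integral in the second condition is ν(φ) times the probability of moving given Φ = φ. Finally, integrating the formula against (f(x)−f(y))²/2 gives (7). ∎

The term k = 1 in (7) is the Dirichlet form of the underlying RWM. Discarding all other terms recovers [14, Theorem 3.3(i)].

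*Proof of Theorem 3.1.* Let f be bounded with ℰ_P(f) = 0. On paths whose endpoints are their only points in C we have γ > 0. By (7), for almost every line and every n, we therefore have Δf = 0 on μ_n-almost every such path.

Cut an arbitrary path with endpoints in C at its visits to C. The splitting property shows that Δf = 0 on μ_k-almost every path with endpoints in C. Now apply (6) with K ≡ ∞. Since G > 0, the function f is almost everywhere constant on C.

The stationary chain is thus ergodic, and Birkhoff's theorem gives the SLLN from π-almost every point. Let x ∈ C be arbitrary. Since ∫_C G(y−x)dy > 0, the skipping chain enters C with positive probability. The halting regime is unbounded, so a_P(x) > 0. After a finite time the sampler therefore moves to a point whose law is absolutely continuous with respect to π. Hence the SLLN holds from x. Applying it to indicator functions gives irreducibility and Harris recurrence. ∎

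### 5.2 Proof of Theorem 3.2

The main estimate is the following.

**Proposition 5.2.** *Let Assumption 2.2 hold. Let θ: ℝ^d × ℝ^d → [0,M] be symmetric, measurable and zero outside C × C. Suppose that for all x ∈ C and all φ,*

$$\int_0^\infty\theta(x,x+r\varphi)\,1\{\pi(x+r\varphi)\ge\pi(x)\}\,u_\varphi(r)\,dr\le M.\tag{8}$$

*Then for every f ∈ L²(π),*

$$\frac12\iint_{C\times C}\frac{\theta(x,y)\,m(x,y)\,G_{\mathcal K}(y-x)}{N\big(\ell_{xy},\,m(x,y)/(2b)\big)^2}\,(f(x)-f(y))^2\,dx\,dy\le110\,b\kappa M\,\mathcal E_P(f).$$

Fix an oriented line ℓ and write N(t) = N(ℓ,t). For t > 0 set

$$\theta_t(x,y)=\theta(x,y)\,1\{bt<m(x,y)\le2bt\},\qquad \zeta_t=\pi^{-1/2}\,1\{\pi>t\}.$$

For x⁻ < x⁺ on ℓ, let (Y_i⁻)_{i≥0} and (Y_j⁺)_{j≥0} be independent walks with jump density g_φ. The first goes left from Y₀⁻ = x⁻, and the second goes right from Y₀⁺ = x⁺. The congestion of the pair (x⁻,x⁺) at level t is

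$$J_t(x^-,x^+)=\mathbb E\sum_{i,j\ge0}\theta_t(Y_i^-,Y_j^+)\Big(\sum_{l=0}^i\zeta_t(Y_l^-)+\sum_{l=0}^j\zeta_t(Y_l^+)\Big).$$

**Lemma 5.3.** *With β = 2 + √2, we have J_t(x⁻,x⁺) ≤ 4βκM N(t)² t^{−1/2} for all x⁻ < x⁺.*

*Proof.* Either walk visits a Borel set A at most 1 + u₊|A| times on average. It therefore visits each set {s < π ≤ 2s} with s ≥ t at most N(t) times on average. Summing over s = 2ⁿt gives

$$\mathbb E\sum_{l\ge0}\zeta_t(Y_l^\pm)\le N(t)\sum_{n\ge0}(2^nt)^{-1/2}=\beta N(t)\,t^{-1/2}.\tag{9}$$

Next consider F_t(x⁻,x⁺) = 𝔼∑_{i,j≥0} θ_t(Y_i⁻,Y_j⁺). For x ∈ C with x ≤ x⁻, separating the term j = 0 gives

$$\mathbb E\sum_{j\ge0}\theta(x,Y_j^+)1\{\pi(Y_j^+)\ge\pi(x)\}\le M+u_+\int_x^\infty\theta(x,y)1\{\pi(y)\ge\pi(x)\}\,dy .$$

The part of the integral with y − x ≤ r₀ is at most Mr₀. By (8), the rest is at most M/u₋. The right side is thus at most κM.

A nonzero term of F_t with π(Y_i⁻) ≤ π(Y_j⁺) has bt < π(Y_i⁻) ≤ 2bt. Conditioning on the left walk shows that such terms contribute at most κMN(t). The remaining terms are treated in the same way, using (8) in the direction −φ. Hence

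$$F_t(x^-,x^+)\le2\kappa MN(t)\qquad\text{for all }x^-<x^+.\tag{10}$$

Finally, exchange the sums in J_t and apply the Markov property at time l:

$$J_t(x^-,x^+)=\mathbb E\sum_{l\ge0}\zeta_t(Y_l^-)F_t(Y_l^-,x^+)+\mathbb E\sum_{l\ge0}\zeta_t(Y_l^+)F_t(x^-,Y_l^+).$$

The lemma follows from (9) and (10). ∎

*Proof of Proposition 5.2.* We work on the fixed line ℓ. The condition bt < m ≤ 2bt says that t ∈ [m/(2b), m/b), an interval of length m/(2b). Since N is non-increasing,

$$\frac{\theta(x,y)\,m(x,y)}{N(m(x,y)/(2b))^2}\le2b\int_0^\infty\frac{\theta_t(x,y)}{N(t)^2}\,dt .\tag{11}$$

Levels with N(t) = ∞ contribute nothing and are omitted.

Let z = (z₀,…,z_k) be an increasing path with θ_t(z₀,z_k) > 0. Both endpoints have π > t. Cut the path into blocks e at all points where π > t.

Every block is a t-step. For the sliced sampler this holds by construction. For the Skipping Sampler, each z_i ∈ C satisfies π(z_i) ≥ m(z)/b > t, so the interior points of each block lie outside C.

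The number m(e)^{−1/2} is at most the sum of ζ_t over the two endpoints of e. Telescoping and the Cauchy–Schwarz inequality therefore give

$$\Delta f(z)^2\le\sum_e m(e)^{-1/2}\sum_e m(e)^{1/2}\Delta f(e)^2\le2\sum_{l=0}^k\zeta_t(z_l)\sum_e m(e)^{1/2}\Delta f(e)^2 .$$

Multiply by w_kθ_t(z₀,z_k), integrate against μ_k, and sum over k. Index each block by its number n of jumps and by the numbers i and j of jumps before and after it. We have w_{i+n+j} ≤ w_n, and ζ_t vanishes at the interior points of a t-step. The splitting property then yields

$$\sum_k w_k\int\theta_t(z_0,z_k)\,\Delta f(z)^2\,\mu_k(dz)\le2\sum_n w_n\int\chi_t(e)\,m(e)^{1/2}\,\Delta f(e)^2\,J_t(e_0,e_n)\,\mu_n(de).$$

Insert Lemma 5.3, multiply by 2b/N(t)², and integrate over t. Using (11) on the left and (5) on the right, we obtain

$$\sum_k w_k\int\frac{\theta(z_0,z_k)\,m(z)}{N(m(z)/(2b))^2}\,\Delta f(z)^2\,\mu_k(dz)\le32\beta\,b\kappa M\sum_n w_n\int\gamma(e)\,\Delta f(e)^2\,\mu_n(de).$$

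Now integrate over lines and use (6) and (7). Since 32β < 110, the proposition follows. ∎

*Proof of Theorem 3.2.* For distinct x, y ∈ C put

$$\theta(x,y)=\frac{\pi(x)p(x,y)}{m(x,y)\,G(y-x)},$$

and put θ = 0 elsewhere. This function is symmetric, and equals p(x,y)/G(y−x) when π(y) ≥ π(x). The first condition in (4) therefore gives θ ≤ M, and the second gives (8). Proposition 5.2 now gives (i).

Since N ≤ 1 + u₊L, part (i) gives ℰ_Q ≤ Γℰ_P, and hence the bound on the gap. The bound on the variance follows from (3) on replacing v by Γv. This proves (ii). Part (iii) follows from (ii) with s₀ = 1, because P ∈ 𝓜(1) by Lemma 5.1. ∎

### 5.3 Proof of Theorem 3.3

**Lemma 5.4.** *There are c, a₀ > 0, depending only on q, such that for z ≠ 0,*

$$G_{\mathcal K}(z)\ge c\,(1+|z|)^{1-d}\,w(a_0(1+|z|)).$$

*Proof.* For |z| ≤ r₀, use G_𝒦 ≥ q. Now let z = rφ with r > r₀. Since g_φ ≤ u₊, a jump R satisfies 𝔼e^{−2u₊R} ≤ 1/2. Hence

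$$\sum_{k>n}g_\varphi^{*k}(r)=(g_\varphi^{*n}*u_\varphi)(r)\le u_+\,\mathbb P(R_1+\dots+R_n<r)\le u_+e^{2u_+r}2^{-n}.$$

For n = ⌈a₀(1+r)⌉ with a₀ large, this is at most u₋/2. Thus ∑_{k≤n} w_k g_φ^{*k}(r) ≥ w_n u₋/2. The claim follows because ν is bounded below. ∎

*Proof of Theorem 3.3.* (i) Let ρ₀ be the log-concave density in the statement. It is bounded and decays exponentially, and hence so does π. The valley depth of ρ is finite, so Assumption 2.2 holds for both samplers.

Choose ε > 0 such that B = {π > ε} has positive measure. Then ρ₀ > ε₀ on B for some ε₀ > 0. Let D exceed the diameter of {ρ₀ > ε₀/2}.

Parametrise a line through a point of B by arclength, with that point at 0. Then ρ₀(±D) ≤ ρ₀(0)/2. By concavity, outside [−D,D] the function log ρ₀ decreases away from 0 at rate at least (log 2)/D. Every layer of ρ₀ thus meets the line in length at most 4D. Each layer of π is covered by a bounded number of layers of ρ₀. Consequently N(ℓ,t) is bounded uniformly over t and over all lines meeting B.

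For x, y ∈ C, let θ(x,y) be the indicator that at least one of them lies in B. If θ(x,y) = 1 and π(y) ≥ π(x), then y ∈ B. Hence (8) holds with M = max{1,u₊D}.

Put c₀ = a₀(1 + sup_B|y|). For distinct x ∈ C and y ∈ B, boundedness of π gives m(x,y) ≥ cπ(x), and Lemma 5.4 gives G_𝒦(y−x) ≥ c/W(x). Let f_B be the Lebesgue average of f over B. Proposition 5.2 and Jensen's inequality give

$$\mathcal E_P(f)\ge c\int_C\frac{\pi(x)}{W(x)}\int_B(f(x)-f(y))^2\,dy\,dx\ge\frac1{c_1}\,\pi\big((f-f_B)^2/W\big).\tag{12}$$

(ii) For v ∈ L²(π), the Cauchy–Schwarz inequality and (12) give

$$\langle\bar f,v\rangle^2=\langle\bar f,v-v_B\rangle^2\le c_1\,\pi(\bar f^2W)\,\mathcal E_P(v).$$

The variance bound follows from (3).

By the Kipnis–Varadhan theorem [8] (see also [6]), a stationary, ergodic, reversible chain satisfies the CLT for every f ∈ L²(π) with finite asymptotic variance. For a positive Harris chain, a CLT under one initial law holds under every initial law [12, Proposition 17.1.6]. Theorem 3.1 supplies both ergodicity and Harris recurrence.

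(iii) All moments of π are finite, so f and f̄ are interchangeable in the stated moment conditions. Sufficiency follows from (ii).

For necessity, reversibility gives ℰ_Q(v) ≤ 2π(a_Qv²) for any kernel Q under consideration. Suppose that a_Q(x) ≤ c(1+|x|)^{−j}. Insert

$$v=\frac{\bar f\,(1+|x|)^j}{2c}\,1\{|x|\le n\}$$

in (3) and let n → ∞. This gives

$$\sigma_Q^2(f)+\operatorname{Var}_\pi(f)\ge c^{-1}\int\bar f^2(1+|x|)^j\,d\pi .$$

It remains to bound the probability of moving. Let C_x = C ∩ {|y| > |x|/2}. A thin set has finite measure, and rearrangement gives ∫_A|y−x|^{1−d}dy ≤ c|A|^{1/d} for every Borel set A. By (2), for large |x|,

$$a_P(x)\le\int_CG(y-x)\,dy\le c\,|C|\,|x|^{1-d}+c\,|C_x|^{1/d}\le c'|x|^{1-d}.$$

So we may take j = d−1 for P.

A bounded, radially non-increasing probability density is at most c min{1,|z|^{−d}}. The corresponding RWM has a_Q(x) ≤ c|C||x|^{−d} + c|C_x| ≤ c′|x|^{−d} for large |x|. For it we may take j = d. ∎

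### 5.4 Proof of Theorem 3.4

**Lemma 5.5.** *The function η(x) = ∫G(y−x)e^{−|V(y)−V(x)|/2}dy is bounded and tends to 0 as |x| → ∞.*

*Proof.* Fix φ, and let −D be the minimum of ψ(r) = V(x+rφ) − V(x) over r ∈ ℝ. The Hessian bounds give

$$D\ge\frac{(\nabla V(x)\cdot\varphi)^2}{2\alpha_2},\qquad \psi'^2\ge2\alpha_1(\psi+D).$$

Substituting τ = ψ + D on each side of the minimum, we get

$$\int_{\mathbb R}e^{-|\psi|/2}dr\le2\int_0^\infty\frac{e^{-|\tau-D|/2}}{\sqrt{2\alpha_1\tau}}\,d\tau\le\frac c{\sqrt{1+D}}.$$

By (2), η(x) ≤ c∫(1+|∇V(x)·φ|)⁻¹dφ. The claim follows because |∇V(x)| → ∞. ∎

Let a↑(x) be the probability of moving from x to a point y with π(y) ≥ π(x).

**Lemma 5.6.** *For all x ∈ C, we have cω(x)^d ≤ a↑(x) ≤ c′ω(x).*

*Proof.* Fix φ. Let A = {r > 0 : π(x+rφ) ≥ π(x)} and l = min{1,|A|}. If the skipping chain hits x + Aφ, quasi-concavity shows that its first entry into C also lies in this set. That entry is accepted. Thus a↑(x) is the ν-average of the probability of hitting x + Aφ.

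This probability is at most min{1,u₊|A|} ≤ c′l, which gives the upper bound.

For the lower bound choose A′ ⊂ A with |A′| = l. Assumption 2.1 gives u_φ(r) ≥ c min{1,r}^{d−1}, so the expected number of visits to x + A′φ is at least cl^d. By the strong Markov property, this expectation is at most 1 + u₊ times the probability of a visit. Integrating over φ and applying Jensen's inequality finishes the proof. ∎

*Proof of Theorem 3.4.* By Lemma 5.1, a move with π(y) < π(x) has density at most G(y−x)e^{−|V(y)−V(x)|}. Hence a_P ≤ c′ω + η.

Suppose that λ_P > 0. For every Borel A ⊂ C,

$$\lambda_P\,\pi(A)(1-\pi(A))\le\mathcal E_P(1_A)\le\int_Aa_P\,d\pi .$$

Since π has no atoms, a_P ≥ λ_P almost everywhere on C. Lemma 5.5 then gives the condition on ω.

Conversely, suppose that this condition holds, and put H = π^{−1/2} on C. Splitting the moves according to whether π(y) ≥ π(x) gives

$$1-\frac{PH(x)}{H(x)}=\int p_P(x,y)\big(1-e^{(V(y)-V(x))/2}\big)\,dy\ge a^\uparrow(x)-\eta(x).$$

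For v ∈ L²(π) we have

$$2v(x)v(y)\le v(x)^2\frac{H(y)}{H(x)}+v(y)^2\frac{H(x)}{H(y)}.$$

Together with reversibility, this gives ℰ_P(v) ≥ π(v²(1 − PH/H)). By Lemmas 5.5 and 5.6, there are therefore δ′, r₂ > 0 such that

$$\delta'\int_{|x|>r_2}v^2\,d\pi\le\mathcal E_P(v)+c\int_{|x|\le r_2}v^2\,d\pi .$$

Take v = f − f_B. Since W is bounded on {|x| ≤ r₂}, inequality (12) bounds the last integral by cℰ_P(f). Thus Var_π(f) ≤ π(v²) ≤ c′ℰ_P(f), and λ_P > 0. ∎
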